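\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\hp}{\hat{p}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\bs}{\beta^\star}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Short Proof of Near-optimal Conservative Exploration\\
under Episode-wise Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits conservative exploration in tabular episodic Markov
decision processes (MDPs), where the learner's expected return must clear a
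threshold in every episode. Li, Huang, Shen and Yang (2023) proved that their
StepMix algorithm meets this requirement with high probability and pays only an
additive price over the minimax regret. We give a short proof of their theorem,
with the algorithm and its parameters unchanged and every term of the bound
retained. The proof adds a quadratic function of the upper confidence bound to
the confidence width. The resulting potential absorbs the empirical variance in
the bonus and obeys a linear Bellman inequality. This removes the need for
Kullback--Leibler (KL) confidence sets, comparisons of variances under
different kernels, and the law of total variance. The only result we import is
the empirical Bernstein inequality for i.i.d.\ samples. The same proof covers
the EpsMix algorithm.
\end{abstract}

\section{Introduction}

An operator who already has a workable policy may be willing to try
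reinforcement learning (RL) only if no episode is expected to go much worse
than it would under that policy. This \emph{episode-wise} conservative
constraint is demanding, since a surplus earned in one episode cannot pay for
exploration in another.

\citet{li2023} showed that the constraint is nevertheless cheap. With $S$
states, $A$ actions, horizon $H$ and $K$ episodes, their StepMix algorithm
satisfies it while keeping the minimax leading term $\tilde O(\sqrt{H^3SAK})$
in the regret. Most of their proof is spent on the width of the confidence
intervals. Following \citet{menard2021}, they dominate the width by an
auxiliary recursion, convert the empirical variance of the optimistic value
into the true variance of a true value, and apply the law of total variance.
They then extend the estimate to mixtures of policies. This raises a question:

\begin{center}
\emph{Can the guarantee of StepMix be proved without ever estimating a true
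variance?}
\end{center}

We show that it can. The paper contributes the following.
\begin{itemize}
\item First, we bound the width by a single backward recursion. If $\oV$ and
$\uV$ are the upper and lower confidence bounds, the potential
$\oV-\uV+\lambda(H-\oV)^2$ satisfies a Bellman inequality that contains no
variance and no square root.
\item Second, the resulting bound is affine in the law of the trajectory, so it
passes to mixtures by averaging. One value of $\lambda$ then gives the minimax
term, and another gives the price of the constraint.
\item Finally, the argument needs less from probability theory: one
fixed-sample concentration inequality, and one application of Markov's
inequality. Table~\ref{tab} compares the two proofs.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Comparison of the Two Proofs (numbers refer to the arXiv version of
\citealp{li2023})}
\label{tab}
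\medskip
\begin{tabular}{p{2.1cm}p{6.9cm}p{5.2cm}}
\toprule
Task & \citet{li2023} & This paper\\
\midrule
Model error & Time-uniform KL and Bernstein bounds, and three transfer lemmas
(F.1--F.3, F.7, F.9) & Empirical Bernstein inequality and a union bound\\[2pt]
Width & Auxiliary recursion, variance conversion, law of total variance (C.6,
C.7, F.4) & One potential (Lemma~\ref{lem:width})\\[2pt]
Mixtures & A further variance estimate (C.8) & Averaging\\[2pt]
Visit counts & Expected counts for each state, action and step (F.5, F.6, F.8)
& One scalar sum (Lemma~\ref{lem:count})\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

We describe the closest results and the origin of the ideas used below.

\textbf{Unconstrained Episodic Tabular MDPs.} Minimax regret through Bernstein
bonuses, and the device of losing a factor $1+O(1/H)$ per step, appear in
\citet{azar2017}. Coupled upper and lower bounds were developed by
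\citet{zanette2019}, \citet{dann2019} and \citet{menard2021}.
\citet{zamir2026} recently removed the logarithms from the leading term of the
expected regret. Our potential has two direct precedents. \citet{zhang2021}
control sums of variances by telescoping squared value functions.
\citet{lee2025} separate the variance from the $1/n$ term with a free parameter
$\lambda$, and carry a quadratic correction through a backward induction. Their
algorithm is unconstrained, and its $1/n$ bonus is tuned with $\lambda$. We
combine these ideas into one potential built from the confidence bounds
themselves, with $\lambda$ appearing only in the analysis.

\textbf{Conservative Exploration.} Constraints on the cumulative return were
studied by \citet{wu2016} for bandits, and by \citet{garcelon2020} and
\citet{yang2022} for MDPs. The episode-wise theorem and both algorithms treated
here are due to \citet{li2023}, whose proof is the only earlier one we know. We
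keep three of their ideas: the anchor policies, the linearity of a mixture of
two policies that differ at one step, and the observation that every
non-optimistic episode has a wide confidence interval. Our
Lemma~\ref{lem:conf} is their confidence lemma, reproved by a shortened form of
their induction.

\textbf{Constrained MDP with Baseline Policies.} For general cost constraints,
a safe baseline also permits learning without violations
\citep{liu2021,bura2022,yu2025,zuo2026}. The leading terms of those bounds
contain an inverse safety margin and a higher power of $S$, so they do not
imply the theorem considered here.

\section{Problem Formulation}

An episodic MDP has a state set $\mathcal S$ of size $S$, an action set of size
$A$, a horizon $H$ and a fixed initial state $s_1$. For $h\in[H]=\{1,\dots,H\}$
the rewards $r_h(s,a)\in[0,1]$ are known and the kernels $P_h(\cdot|s,a)$ are
unknown. For a distribution $p$ and a function $f$ on $\mathcal S$, write
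$pf=\sum_s p(s)f(s)$. The value of a Markov policy $\pi$ is given by
$V^\pi_{H+1}=0$ and
\[
V_h^\pi(s)=\sum_a\pi_h(a|s)\big[r_h(s,a)+P_h(\cdot|s,a)V_{h+1}^\pi\big].
\]
Fix a policy $\pi^\star$ that is optimal at every step and state, and let
$V^\star$ be its value.

\textbf{Conservative Constraint.} The learner receives a Markov baseline policy
$\pi^b$ and a threshold $\gamma$. It does not know the margin or the gap,
\[
\kappa=V_1^{\pi^b}(s_1)-\gamma>0,\qquad
\Delta_0=V_1^\star(s_1)-V_1^{\pi^b}(s_1).
\]
With probability at least $1-\delta$, its policies $\pi^1,\dots,\pi^K$ must
satisfy
\begin{equation}\label{eq:safe}
V_1^{\pi^k}(s_1)\ge\gamma\qquad\text{for all }k\in[K].
\end{equation}

\textbf{Learning Objective.} Subject to this constraint, the learner seeks a
small regret
\[
\Reg(K)=\sum_{k=1}^K\big(V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big).
\]
Logarithms are natural, and $\tilde O$ hides powers of $\log(HSAK/\delta)$.

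\section{The StepMix Algorithm}

\subsection{Challenges}

Any analysis has to deal with three features of StepMix. First, the bonus
contains the variance of a data-dependent function under a data-dependent
kernel. Over an episode these variances must add up to order $H^2$, not $H^3$.
Second, the confidence bounds are computed for candidate policies, while the
data may come from a mixture of two of them. Finally, the widths must be summed
both over all episodes and over the random set of episodes in which the
constraint is active.

\subsection{Algorithm Design}

We restate the algorithm of \citet{li2023} with their parameters,
\begin{equation}\label{eq:beta}
\delta'=\frac{\delta}{3(H+1)},\quad
\bs=\log\frac{SAH}{\delta'}+\log\big(8e(K+1)\big),\quad
\beta=\log\frac{SAH}{\delta'}+S\log\big(8e(K+1)\big).
\end{equation}
Note that $2\le\bs\le\beta\le S\bs$.

\textbf{Model Estimation.} Let $n_h^k(s,a)$ count the visits to $(s,a)$ at step
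$h$ before episode $k$. When $(k,h,s,a)$ is clear, we write $n=n_h^k(s,a)$,
$r=r_h(s,a)$ and $p=P_h(\cdot|s,a)$. For $n\ge1$, let $\hp$ be the empirical
distribution of the $n$ observed next states, and let
$\hs(f)=\sqrt{\hp[(f-\hp f)^2]}$.

\textbf{Policy Evaluation.} Given a policy $\pi$, start from
$\oV_{H+1}=\uV_{H+1}=0$. For $h=H,\dots,1$, put $W_{h+1}=\oV_{h+1}-\uV_{h+1}$
and $b=3\hs(\oV_{h+1})\sqrt{\bs/n}$, and compute
\begin{equation}\label{eq:Q}
\begin{aligned}
\oQ_h(s,a)&=\min\Big\{H,\ r+\hp\oV_{h+1}+b+\tfrac1H\hp W_{h+1}
 +14H^2\beta/n\Big\},\\
\uQ_h(s,a)&=\max\Big\{0,\ r+\hp\uV_{h+1}-b-\tfrac2H\hp W_{h+1}
 -22H^2\beta/n\Big\}.
\end{aligned}
\end{equation}
For $n=0$ these are read as $H$ and $0$. (The clipping gives the same values at
$n=1$, whichever distribution is used as $\hp$.) Then $\oV_h(s)$ and $\uV_h(s)$
are the averages of $\oQ_h(s,\cdot)$ and $\uQ_h(s,\cdot)$ under
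$\pi_h(\cdot|s)$.

\textbf{Candidate Policies.} The optimistic policy $\bar\pi^k$ is obtained by
running this recursion and choosing an action that maximizes $\oQ_h(s,\cdot)$
at each $(h,s)$. For $j=0,\dots,H$, the candidate $\pi^{k,j}$ follows $\pi^b$
at steps $h\le j$ and $\bar\pi^k$ at steps $h>j$. Thus $\pi^{k,0}=\bar\pi^k$
and $\pi^{k,H}=\pi^b$. Denote its evaluation by $\oV^{k,j},\uV^{k,j},W^{k,j}$,
and put $\ell_j=\uV_1^{k,j}(s_1)$.

\textbf{Policy Selection.} In episode $k$, StepMix acts as follows.
\begin{itemize}
\item[(a)] If $\ell_0\ge\gamma$, it plays $\pi^k=\pi^{k,0}$.
\item[(b)] If $\ell_j<\gamma$ for all $j$, it plays $\pi^k=\pi^{k,H}$.
\item[(c)] Otherwise it takes the least $j$ with $\ell_j\ge\gamma$ and plays the
step mixture
\[
\pi_h^k(\cdot|s)=(1-\rho)\,\pi_h^{k,j}(\cdot|s)+\rho\,\pi_h^{k,j-1}(\cdot|s),
\qquad \rho=\frac{\ell_j-\gamma}{\ell_j-\ell_{j-1}}.
\]
\end{itemize}

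\subsection{Theoretical Analysis}

\begin{theorem}[\citealp{li2023}, Theorems 4.2 and C.10]\label{thm:main}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, StepMix satisfies
\eqref{eq:safe} and
\[
\Reg(K)\le\tilde O\Big(\sqrt{H^3SAK}+H^3S^2A
+H^3SA\Delta_0\Big(\frac1{\kappa^2}+\frac S\kappa\Big)\Big).
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:full} gives all constants and logarithms. The constant in its
leading term is $12e^4$, where the original proof has $48e^{13}$. It also
recovers the fact that the last term is absent when $\gamma=0$.
\end{remark}

Appendix~\ref{app:step} contains the whole proof. Its main step is the
following. For any $\lambda>0$, the two Bernstein bonuses add at most
$\lambda\hs(\oV_{h+1})^2+9\bs/(\lambda n)$ to the width. Rewards and bonuses
are nonnegative, so $\hp\oV_{h+1}\le\oQ_h\le H$, and hence
\[
\hs(\oV_{h+1})^2+(H-\oQ_h)^2\le\hp\big[(H-\oV_{h+1})^2\big].
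\]
Adding $\lambda(H-\oV)^2$ to the width therefore absorbs the variance exactly
as the algorithm computes it. What remains is linear in the potential, and
$\hp$ is replaced by $p$ only at that point. This settles the first challenge.
The outcome is affine in the trajectory law, which settles the second. It holds
for all $\lambda$ at once, which settles the third.

\section{The EpsMix Algorithm}

EpsMix, also from \citet{li2023}, takes $\delta'=\delta/4$ in \eqref{eq:beta}
and evaluates only the candidates $j=0$ and $j=H$. Rules (a) and (b) apply to
these two candidates. In the remaining case, $\ell_0<\gamma\le\ell_H$, it tosses
a coin and follows $\bar\pi^k$ for the whole episode with probability
$(\ell_H-\gamma)/(\ell_H-\ell_0)$, and $\pi^b$ otherwise. Expectations under
$\pi^k$, including its value, are taken over the coin as well.

\begin{theorem}[\citealp{li2023}, Theorem D.1]\label{thm:eps}
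Theorem~\ref{thm:main} also holds for EpsMix.
\end{theorem}

The proof is in Appendix~\ref{app:eps}.

\section{Conclusions}

We reproved the guarantees of StepMix and EpsMix without altering either
algorithm. A quadratic correction turns the recursion for the confidence width
into a linear one. The minimax term and the price of the conservative
constraint then come from the same inequality at two values of its parameter.

\appendix

\section{Analysis of StepMix}\label{app:step}

Step one contains all the probability. Step two shows that the confidence
bounds are valid, step three bounds their width, and step four sums over
episodes.

\subsection{Step One: Good Events}

The \emph{anchor} $V^{\star,j}$ is the value of the policy that follows $\pi^b$
at steps $h\le j$ and $\pi^\star$ afterwards. It does not depend on the data,
and
\begin{equation}\label{eq:anchor}
V_h^{\pi}\le V_h^{\star,j}\quad\text{for all $h$, whenever $\pi$ agrees with
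$\pi^b$ at steps $1,\dots,j$.}
\end{equation}
Indeed, $V_h^{\star,j}=V_h^\star$ for $h>j$, and at the earlier steps both
sides are propagated by the same monotone Bellman operator.

\begin{lemma}[Model error]\label{lem:good}
With probability at least $1-\delta/2$, for every $(k,h,s,a)$ with $n\ge1$,
\begin{align}
|(\hp-p)V_{h+1}^{\star,j}|
&\le2\hs(V_{h+1}^{\star,j})\sqrt{\bs/n}+6H\bs/n
&&\text{for }j=0,\dots,H,\label{eq:E1}\\
|(\hp-p)f|&\le\frac{\hp f}{H+1}+8H^2\beta/n
&&\text{for all }f\in[0,H]^{\mathcal S}.\label{eq:E2}
\end{align}
\end{lemma}

\begin{proof}
For each $(h,s,a)$, draw $K$ independent states from $p$ in advance and reveal
one at each visit. Then $\hp$ is the empirical distribution of the first $n$
draws. For each $(h,s,a)$ and $n\in[K]$, apply the empirical Bernstein
inequality (Lemma~\ref{lem:eb}) with $x=2\bs$ to the $H+1$ anchors, and with
$x=2\beta$ to the $2^S$ functions in $\{0,H\}^{\mathcal S}$. Since
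$2^Se^{-\beta}\le2e^{-\bs}$, the total failure probability is at most
\[
3HSAK\big((H+1)e^{-2\bs}+2^Se^{-2\beta}\big)
\le\frac{3(H+3)\delta'}{8e}\le\frac\delta2 .
\]
This gives \eqref{eq:E1}. For $f\in\{0,H\}^{\mathcal S}$ we have
$\hs(f)^2\le H\hp f$, so by the AM--GM inequality
\[
|(\hp-p)f|\le2\sqrt{\hp f\cdot H\beta/n}+6H\beta/n
\le\frac{\hp f}{H+1}+(H^2+7H)\beta/n .
\]
Thus \eqref{eq:E2} holds at the vertices of the cube $[0,H]^{\mathcal S}$. It
extends to the whole cube because $f\mapsto|(\hp-p)f|-\hp f/(H+1)$ is convex.
(The reduction to $2^S$ functions follows \citealp{weissman2003}.)
\end{proof}

Call this event $\mathcal E$. With the counts of episode $k$ held fixed,
measure the uncertainty of a policy by
\[
u_k(\pi)=\E_\pi\bigg[\sum_{h=1}^H\frac1{\max\{n_h^k(s_h,a_h),\,\bs\}}\bigg],
\]
where the trajectory is drawn in the true MDP. The next lemma uses a standard
exponential moment argument; compare \citet[Lemma~F.4]{dann2017}.

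\begin{lemma}[Total uncertainty]\label{lem:count}
With probability at least $1-\delta/2$,
\[
\sum_{k=1}^Ku_k(\pi^k)\le T:=4HSA\log(eK).
\]
\end{lemma}

\begin{proof}
Let $X_k\in[0,H/\bs]$ be the sum inside the expectation, evaluated on the
trajectory of episode $k$. Its conditional mean given the past is $u_k(\pi^k)$.
Successive visits to a triple $(h,s,a)$ see the counts $0,1,2,\dots$, and
$\bs\ge2$, so $\sum_kX_k\le HSA\log(eK)$.

Put $t=\bs/H$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
\[
\E[e^{-tX_k}\mid\text{past}]\le1-tu_k(\pi^k)/2\le e^{-tu_k(\pi^k)/2}.
\]
Hence $\exp\big(t\sum_k(u_k(\pi^k)/2-X_k)\big)$ has mean at most one. By
Markov's inequality, $\sum_ku_k(\pi^k)\le2\sum_kX_k+2H\le T$ except with
probability $e^{-\bs}\le\delta/2$.
\end{proof}

\subsection{Step Two: Confidence Bounds}

\begin{lemma}[Validity]\label{lem:conf}
On $\mathcal E$, for all $k,j,h$,
\[
0\le\uV_h^{k,j}\le V_h^{\pi^{k,j}}\le V_h^{\star,j}\le\oV_h^{k,j}\le H .
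\]
\end{lemma}

\begin{proof}
The outer inequalities come from the clipping in \eqref{eq:Q}, and the middle
one is \eqref{eq:anchor}. We prove the other two by backward induction, all
functions being zero at step $H+1$. Fix $k,j$, and write $\oV,\uV,W,V$ for
$\oV^{k,j},\uV^{k,j},W^{k,j},V^{\star,j}$ at step $h+1$. By the induction
hypothesis, $\oV-V$ and $V-\uV$ lie between $0$ and $W\le H$.

Let $n\ge1$. As $\hs$ is a seminorm,
$\hs(V)\le\hs(\oV)+\hs(\oV-V)\le\hs(\oV)+\sqrt{H\hp W}$. Insert this in
\eqref{eq:E1} and use $2\sqrt{H\hp W\bs/n}\le\hp W/H+H^2\bs/n$ to get
\[
|(\hp-p)V|\le b+\tfrac1H\hp W+7H^2\beta/n .
\]
Adding \eqref{eq:E2} for $f=V-\uV$ gives
\[
|(\hp-p)\uV|\le b+\tfrac2H\hp W+15H^2\beta/n .
\]
Compare these two bounds with \eqref{eq:Q}. Since $\hp V\le\hp\oV$ and
$0\le r+p\uV\le r+pV\le H$, we obtain
\[
\uQ_h(s,a)\le r+p\uV\le r+pV_{h+1}^{\pi^{k,j}},
\qquad r+pV\le\oQ_h(s,a).
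\]
Both statements are trivial for $n=0$. Averaging the first under $\pi_h^{k,j}$
gives $\uV_h^{k,j}\le V_h^{\pi^{k,j}}$. If $h\le j$, averaging the second under
$\pi_h^b$ gives $V_h^{\star,j}\le\oV_h^{k,j}$. If $h>j$, the evaluation of
$\pi^{k,j}$ coincides at steps $h,\dots,H$ with the recursion that defines
$\bar\pi^k$. Then $\oV_h^{k,j}(s)=\max_a\oQ_h(s,a)$, and we maximize over $a$
instead.
\end{proof}

\subsection{Step Three: A Potential for the Width}

\begin{lemma}[Width]\label{lem:width}
On $\mathcal E$, for all $k,j$ and all $\lambda>0$,
\[
W_1^{k,j}(s_1)\le e^4\big(\lambda H^2+c_\lambda u_k(\pi^{k,j})\big),
\qquad\text{where } c_\lambda=9\bs/\lambda+44H^2\beta .
\]
\end{lemma}

\begin{proof}
The width is at most $H$, so we may assume $\lambda\le1/H$. Drop the indices
$k,j$ and define
\[
\Phi_h=\oV_h-\uV_h+\lambda(H-\oV_h)^2,\qquad
\phi_h=\oQ_h-\uQ_h+\lambda(H-\oQ_h)^2 .
\]
Since $\lambda y^2\le y$ on $[0,H]$, we have $0\le\Phi_h\le H$ and
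$\phi_h\le H$. We claim that
\begin{equation}\label{eq:bellman}
\phi_h(s,a)\le e^{4/H}\Big(p\Phi_{h+1}+\frac{c_\lambda}{\max\{n,\bs\}}\Big).
\end{equation}
If $n<\bs$, this follows from $c_\lambda/\bs\ge H$. Let $n\ge\bs$. By AM--GM,
$2b\le\lambda\hs(\oV_{h+1})^2+9\bs/(\lambda n)$, so \eqref{eq:Q} gives
\[
\oQ_h(s,a)-\uQ_h(s,a)\le\Big(1+\frac3H\Big)\hp W_{h+1}
+\lambda\hs(\oV_{h+1})^2+\frac{9\bs/\lambda+36H^2\beta}{n}.
\]
It also gives $\hp\oV_{h+1}\le\oQ_h(s,a)\le H$, whence
\[
\lambda\big(H-\oQ_h(s,a)\big)^2\le\lambda(H-\hp\oV_{h+1})^2
=\lambda\hp\big[(H-\oV_{h+1})^2\big]-\lambda\hs(\oV_{h+1})^2 .
\]
When we add the last two displays, the variance cancels:
\[
\phi_h(s,a)\le\Big(1+\frac3H\Big)\hp\Phi_{h+1}
+\frac{9\bs/\lambda+36H^2\beta}{n}.
\]
By \eqref{eq:E2},
$\hp\Phi_{h+1}\le(1+\frac1H)(p\Phi_{h+1}+8H^2\beta/n)$. Together with
$(1+\frac3H)(1+\frac1H)\le e^{4/H}$, this proves \eqref{eq:bellman}.

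By convexity of the square, $\Phi_h(s)\le\sum_a\pi_h^{k,j}(a|s)\phi_h(s,a)$. We
can therefore iterate \eqref{eq:bellman} along a trajectory of $\pi^{k,j}$,
ending at $\Phi_{H+1}=\lambda H^2$. This yields
$W_1(s_1)\le\Phi_1(s_1)\le e^4\big(\lambda H^2+c_\lambda u_k(\pi^{k,j})\big)$.
\end{proof}

\subsection{Step Four: Safety and Regret}

\begin{theorem}[Theorem~\ref{thm:main} with explicit constants]\label{thm:full}
Let $M=4H^3SA\log(eK)$. With probability at least $1-\delta$, StepMix with the
parameters \eqref{eq:beta} satisfies \eqref{eq:safe} and
\[
\Reg(K)\le6e^4\sqrt{\bs MK}+44e^4\beta M
+\Delta_0M\Big(\frac{36e^8\bs}{\kappa^2}+\frac{88e^4\beta}{\kappa}\Big).
\]
If $\gamma=0$, the last term can be omitted.
\end{theorem}

Since $\beta\le S\bs$ and $\bs=\tilde O(1)$, this implies
Theorem~\ref{thm:main}.

\begin{proof}
Work on the events of Lemmas~\ref{lem:good} and~\ref{lem:count}, and note that
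$M=H^2T$.

\textbf{Averaging.} The trajectory law of $\pi^k$ is a convex combination of
the trajectory laws of the candidates. In cases (a) and (b), all the weight is
on $j=0$ and $j=H$, respectively. In case (c), the two candidates differ only
at step $j$, and the probability of a trajectory contains exactly one policy
factor from that step. The weights are therefore $1-\rho$ on $j$ and $\rho$ on
$j-1$.

Let $U_k$ and $L_k$ be the averages of $\oV_1^{k,j}(s_1)$ and
$\uV_1^{k,j}(s_1)$ with these weights. Both $V_1^\pi(s_1)$ and $u_k(\pi)$ are
expectations under the trajectory law. Averaging Lemma~\ref{lem:conf}, and
using \eqref{eq:anchor} with $\pi=\pi^b$, we get
\begin{equation}\label{eq:sandwich}
L_k\le V_1^{\pi^k}(s_1),\qquad U_k\ge V_1^{\pi^b}(s_1).
\end{equation}
Averaging Lemma~\ref{lem:width} and summing with Lemma~\ref{lem:count}, we get
\begin{equation}\label{eq:master}
\sum_{k\in I}(U_k-L_k)\le e^4\big(\lambda H^2|I|+c_\lambda T\big)
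\qquad\text{for every }I\subseteq[K]\text{ and every }\lambda>0 .
\end{equation}

\textbf{Safety.} In case (a) we have $L_k\ge\gamma$, and in case (c) the choice
of $\rho$ gives $L_k=\gamma$. These episodes are safe by \eqref{eq:sandwich}.
In case (b) the baseline is played, and it is safe by assumption.

\textbf{Regret.} Let $\mathcal N$ be the set of episodes in cases (b) and (c).
For $k\notin\mathcal N$, Lemma~\ref{lem:conf} with $j=0$ gives
$U_k\ge V_1^\star(s_1)$. For $k\in\mathcal N$, \eqref{eq:sandwich} gives
$U_k\ge V_1^\star(s_1)-\Delta_0$. Hence
\[
\Reg(K)\le\sum_{k=1}^K(U_k-L_k)+\Delta_0|\mathcal N| .
\]
By \eqref{eq:master} with $I=[K]$ and $\lambda=\frac3H\sqrt{\bs T/K}$, the sum
is at most $6e^4\sqrt{\bs MK}+44e^4\beta M$.

For $k\in\mathcal N$ we have $L_k\le\gamma$, so $U_k-L_k\ge\kappa$ by
\eqref{eq:sandwich}. Now \eqref{eq:master} with $I=\mathcal N$ and
$\lambda=\kappa/(2e^4H^2)$ gives
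$\kappa|\mathcal N|\le\kappa|\mathcal N|/2+e^4c_\lambda T$, that is,
\[
|\mathcal N|\le\frac{2e^4c_\lambda T}{\kappa}
=M\Big(\frac{36e^8\bs}{\kappa^2}+\frac{88e^4\beta}{\kappa}\Big).
\]
Finally, if $\gamma=0$, then case (a) always applies and $\mathcal N$ is empty.
\end{proof}

\begin{remark}
The appendix of \citet{li2023} also writes the bonuses with thresholds $\bs(n)$
and $\beta(n)$, obtained by replacing $K$ with $n$ in \eqref{eq:beta}. The proof
covers that version too. Use these thresholds in Lemmas~\ref{lem:good}
and~\ref{lem:conf}. The union bound survives because
$\sum_{n\ge1}e^{-2\bs(n)}\le\delta'/(8eHSA)$. In Lemma~\ref{lem:width}, bound
them above by $\bs$ and $\beta$.
\end{remark}

\section{Analysis of EpsMix}\label{app:eps}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Restrict $j$ to $\{0,H\}$ throughout Appendix~\ref{app:step}. With two anchors
and $\delta'=\delta/4$, the failure probability in Lemma~\ref{lem:good} is at
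most $12\delta'/(8e)\le\delta/2$. Lemmas~\ref{lem:count}--\ref{lem:width} are
unchanged. When the coin is tossed, the trajectory law is by definition a
convex combination of the two candidates' laws, and its weights give
$L_k=\gamma$. Step four uses nothing else about case (c), so the conclusion of
Theorem~\ref{thm:full} holds for EpsMix with its own $\bs$ and $\beta$.
\end{proof}

\section{Technical Lemma}

\begin{lemma}[Empirical Bernstein inequality; \citealp{audibert2009},
Theorem~1]\label{lem:eb}
Let $Y_1,\dots,Y_n$ be i.i.d.\ with values in $[0,B]$. Put
$\bar Y=\frac1n\sum_iY_i$ and $v=\frac1n\sum_i(Y_i-\bar Y)^2$. For every $x>0$,
with probability at least $1-3e^{-x}$,
\[
|\bar Y-\E Y_1|\le\sqrt{2vx/n}+3Bx/n .
\]
\end{lemma}

\end{document}
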